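# A ray condition for the convergence of minimal solutions in vector optimization with variable ordering structures

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study for which variable ordering structures the classical Painlevé–Kuratowski stability theorem for minimal elements of compact sets remains true. For maps whose values are regular closed cones in a normed space, stability forces continuity, convexity of the cones and a ray condition: the stable order relation must contain the other relation induced by the map. For nondominated elements and pointed cones in the plane, these conditions are also sufficient. In dimension three they are not, but they determine the closure of the stable class. More precisely, consider a uniformly continuous convex-valued map on a bounded open convex subset of a uniformly convex space, with values between a fixed solid cone and a fixed cone with a bounded base. It is a uniform limit of stable maps if and only if it satisfies the ray condition. Neither transitivity nor convexity of the feasible sets is assumed. We also give a derivative test for smooth Bishop–Phelps maps in Euclidean spaces, and we characterize stability when the two relations coincide.

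**KEYWORDS**
Vector optimization; Variable ordering structure; Painlevé–Kuratowski convergence; Stability; Scalarization

**AMS CLASSIFICATION**
90C29, 90C31, 49J53, 49K40

## 1. Introduction

In a vector optimization problem with a variable ordering structure (in short, VOS), each point $y$ of the objective space carries its own ordering cone $\mathcal K(y)$. The model goes back to Yu [1], and its theory and applications are developed in [2,3]. The ordering map $\mathcal K$ induces two relations,
$$a\le_1 b\iff b-a\in\mathcal K(a),\qquad a\le_2 b\iff b-a\in\mathcal K(b),$$
whose optimal elements are known as nondominated and minimal elements, respectively. In general, neither relation is transitive.

For a fixed closed solid convex cone, the basic stability theorem says that if compact sets $A_n$ converge to a compact set $A$, then
$$\operatorname{Min}A\subset\operatorname{Li}\operatorname{WMin}A_n,\qquad \operatorname{Ls}\operatorname{WMin}A_n\subset\operatorname{WMin}A. \tag{1}$$
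Results of this type can be found in [4–7]. Outside convex problems, the lower inclusion is usually obtained from a domination property. Tanino and Sawaragi [8] used such a hypothesis for general domination structures, but a nontransitive relation does not provide it.

Huerga, Jiménez, Novo and Vílchez [9] studied the continuity of the oriented distance scalarization for a VOS, and deduced the upper inclusion in (1) for $\le_1$. They did not treat the lower inclusion, which guarantees that no solution is lost when the feasible set is approximated. As far as we know, the ordering maps for which (1) holds have not been identified. We call these maps stable.

We show that stability is governed by a *ray condition*. For $\le_1$ it reads
$$d\in\mathcal K(y)\ \Longrightarrow\ d\in\mathcal K(y-td)\quad(t\ge0),$$
and for $\le_2$ the sign of $t$ is reversed. For cones that are the closures of their interiors, our results are the following.

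- In any normed space, a stable map is continuous, is convex-valued and satisfies the ray condition (Theorem 3.2).
- For $\le_1$ and pointed cones in the plane, these three conditions characterize stability (Theorem 4.1).
- In uniformly convex spaces, under uniform continuity and uniform bounds on the domain and the cones, the ray condition holds if and only if an arbitrarily small change of the cones makes the map stable (Theorem 5.1). This is our main result.
- If $\le_1$ and $\le_2$ coincide, stability is equivalent to continuity together with transitivity (Theorem 6.1). This shows that the small change cannot be dispensed with in dimension three.

For half-spaces $\mathcal K(y)=\{d:\langle F(y),d\rangle\ge0\}$, the two ray conditions are the pseudomonotonicity of $-F$ and of $F$ in the sense of Karamardian [10]. Maps with both properties were studied in [11], where skew-symmetric affine maps, such as the one in Example 6.3, play a central role. The regularization in Section 5 adapts the Pasch–Hausdorff envelope [12]. To preserve the ray condition, we let its penalty vanish on a ball whose radius grows along the order.

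Section 2 fixes the notation. Necessary conditions for stability are proved in Section 3, and sufficient ones in Section 4. Section 5 contains the main theorem, and Section 6 deals with coinciding relations.

## 2. Preliminaries

Throughout, $Y$ is a real normed space with closed unit ball $\mathbb B$, and $\Omega\subset Y$ is nonempty, open and convex. We write $B(y,r)$ for an open ball, and $C^*$ for the set of continuous linear functionals that are nonnegative on a cone $C$. Cones contain $0$, but need not be convex.

The oriented distance to a set $\emptyset\ne M\ne Y$ is $D(y,M)=\operatorname{dist}(y,M)-\operatorname{dist}(y,Y\setminus M)$. It is 1-Lipschitz in $y$, negative exactly on $\operatorname{int}M$, positive exactly outside $\operatorname{cl}M$, and nonincreasing in $M$ (see [9, Lemma 2.4]). For a cone it is positively homogeneous. We compare cones by means of
$$\Delta(C,C')=\sup_{d\in\mathbb B}|D(d,C)-D(d,C')|.$$

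Every ordering map $\mathcal K:\Omega\rightrightarrows Y$ in this paper is required to satisfy the following assumption.

**Assumption A1.** For each $y\in\Omega$, $\mathcal K(y)$ is a cone and $\mathcal K(y)=\operatorname{cl}\operatorname{int}\mathcal K(y)\ne Y$.

The next lemma collects standard properties of Gerstewitz's function [13].

**Lemma 2.1.** *Suppose that $\mathcal K(y)$ is convex and contains $e+\mathbb B$, so that $\|e\|\ge1$. Put*
$$\phi(y,d)=\min\{t\in\mathbb R:d+te\in\mathcal K(y)\}.$$
*Then $\phi(y,\cdot)$ is sublinear and 1-Lipschitz, and $\phi(y,d+te)=\phi(y,d)-t$. Moreover, $\mathcal K(y)=\{\phi(y,\cdot)\le0\}$ and $\operatorname{int}\mathcal K(y)=\{\phi(y,\cdot)<0\}$.*

Let $i\in\{1,2\}$. The relation $\ll_i$ on $\Omega$ is defined like $\le_i$, with $\operatorname{int}\mathcal K$ in place of $\mathcal K$. It is irreflexive. For $A\subset\Omega$, we set
$$\operatorname{Min}A=\{x\in A: a\not\le_i x\ \ \forall a\in A\setminus\{x\}\},\qquad \operatorname{WMin}A=\{x\in A:a\not\ll_i x\ \ \forall a\in A\}.$$
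We omit the index $i$ when it is fixed. As usual, $\operatorname{Li}M_n$ consists of the limits of sequences with $y_n\in M_n$ for large $n$, and $\operatorname{Ls}M_n$ consists of the corresponding limits along subsequences. The sets $M_n$ converge to $M$ in the Painlevé–Kuratowski sense if both limits equal $M$. The notation $A_n\to A$ will mean that $A_n$ and $A$ are nonempty compact subsets of $\Omega$ whose Hausdorff distance tends to zero.

**Definition 2.2.** The map $\mathcal K$ is *$i$-stable* if (1) holds for $\le_i$ whenever $A_n\to A$.

**Remark 1.** Stability yields convergence of solutions in the decision space. Let $X$ be a normed space and let $f:X\to\Omega$ be continuous. Let $S_n,S$ be nonempty closed subsets of a compact subset of $X$, with $S_n$ converging to $S$ in the Painlevé–Kuratowski sense. Then $f(S_n)\to f(S)$. Put
$$W(f,S)=\{x\in S:f(x)\in\operatorname{WMin}f(S)\}.$$
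Suppose that $\mathcal K$ is $i$-stable and that each $x_0\in W(f,S)$ is strict, that is, $f(x)\not\le_i f(x_0)$ for $x\in S\setminus\{x_0\}$. Then $W(f,S_n)$ converges to $W(f,S)$. Indeed, the upper part follows at once from (1). For the lower part, (1) gives $x_n\in W(f,S_n)$ with $f(x_n)\to f(x_0)$, and by strictness $x_0$ is the only cluster point of $(x_n)$.

**Definition 2.3.** (i) The map $\mathcal K$ is *graphically continuous* if $\{(y,d):d\in\mathcal K(y)\}$ is closed and $\{(y,d):d\in\operatorname{int}\mathcal K(y)\}$ is open in $\Omega\times Y$.

(ii) The *ray conditions* are
$$(R_1)\quad a\le_2b\Rightarrow a\le_1b,\qquad\qquad (R_2)\quad a\le_1b\Rightarrow a\le_2b.$$

By rescaling $d$, graphical continuity is equivalent, for either $i$, to $\le_i$ being closed and $\ll_i$ being open in $\Omega\times\Omega$. It holds whenever $(y,d)\mapsto D(d,\mathcal K(y))$ is continuous, which is the property obtained in [9, Lemma 5.1].

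Condition $(R_1)$ says that $d\in\mathcal K(y)$ implies $d\in\mathcal K(y-td)$ whenever $t\ge0$ and $y-td\in\Omega$. Note that $a\le_2b$ for $\mathcal K$ if and only if $b\le_1a$ for $-\mathcal K$. Hence $\mathcal K$ satisfies $(R_2)$ if and only if $-\mathcal K$ satisfies $(R_1)$.

Part (i) of the next lemma is a version of [9, Theorem 5.2].

**Lemma 2.4.** *Let $\mathcal K$ be graphically continuous and let $A_n\to A$.*

*(i) $\operatorname{Ls}\operatorname{WMin}A_n\subset\operatorname{WMin}A$.*

*(ii) Let $U$ be a neighbourhood of $x\in\operatorname{Min}A$. There is $\delta>0$ such that, for all large $n$, the conditions $u\in A_n$, $v\in B(x,\delta)$ and $u\le v$ imply $u\in U$.*

**Proof.** (i) Let $x_k\in\operatorname{WMin}A_{n_k}$ tend to $x$. Then $x\in A$. If $a\ll x$ for some $a\in A$, choose $a_k\in A_{n_k}$ tending to $a$. Then $a_k\ll x_k$ for large $k$, which is impossible.

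(ii) Otherwise there are $n_k\to\infty$, $u_k\in A_{n_k}\setminus U$ and $v_k\to x$ with $u_k\le v_k$. A subsequence of $(u_k)$ converges to some $u\in A\setminus\{x\}$, and $u\le x$, a contradiction. □

## 3. Necessary conditions for stability

All our obstructions come from chains that converge to a point without dominating it.

**Lemma 3.1.** *Let $\mathcal K$ be $i$-stable.*

*(i) $\mathcal K$ is graphically continuous.*

*(ii) For $x\in\Omega$, let $E_x$ be the closure in $\Omega$ of $\{a\in\Omega:a\not\le_ix\}$. There is no sequence $(a_j)\subset E_x$ such that $a_j\to x$ and $a_j\ll_ia_{j+1}$ for all $j$.*

**Proof.** (i) Let $a\ne b$, $a_n\to a$ and $b_n\to b$, and apply (1) to $\{a_n,b_n\}\to\{a,b\}$. If $a\ll b$, the upper inclusion gives $a_n\ll b_n$ for large $n$. Thus $\ll$ is open. If $a\not\le b$, the lower inclusion gives $a_n\not\ll b_n$ for large $n$. Thus the closure of $\ll$ is contained in $\le$. The opposite inclusion follows from Assumption A1, so $\le$ is closed.

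(ii) Suppose that such a sequence exists. Since $\ll$ is open, there are $r_j\in(0,1/j)$ such that $u\ll v$ for all $u\in B(a_j,r_j)$ and $v\in B(a_{j+1},r_{j+1})$. Choose $a_j'\in B(a_j,r_j)$ with $a_j'\not\le x$, and put
$$A=\{x\}\cup\{a_j':j\ge1\},\qquad A_n=\{a_1',\dots,a_n'\}.$$
Then $A_n\to A$ and $x\in\operatorname{Min}A$. However, $\operatorname{WMin}A_n\subset\{a_1'\}$ and $a_1'\ne x$, contrary to (1). □

**Theorem 3.2.** *If $\mathcal K$ is $i$-stable, then it is graphically continuous, is convex-valued and satisfies $(R_i)$.*

**Proof.** Continuity is Lemma 3.1(i). If one of the other properties fails, we construct a sequence forbidden by Lemma 3.1(ii).

*Convexity.* Suppose that $\mathcal K(x)$ is not convex. By Assumption A1, there are $u,w\in\operatorname{int}\mathcal K(x)$ with $u+w\notin\mathcal K(x)$. Take $\theta\in(0,1)$ with $\theta u+w\notin\mathcal K(x)$. These four relations persist for $\mathcal K(y)$ when $y$ is near $x$. Consider the sequence
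$$\dots,\quad x-\theta^k(u+w),\quad x-\theta^k(\theta u+w),\quad x-\theta^{k+1}(u+w),\quad\dots$$
Its increments are positive multiples of $u$ and $w$, alternately. A tail of this sequence is therefore forbidden.

*The ray condition for $i=1$.* Suppose that $d=b-a\in\mathcal K(b)\setminus\mathcal K(a)$. Let $x$ be the first point of the segment from $a$ to $b$ at which $d\in\mathcal K(x)$. Then $d\notin\mathcal K(x-sd)$ for small $s>0$. Fix $e\in\operatorname{int}\mathcal K(x)$ and put $y(s,w)=x-s(d+we)$.

For each $w>0$ we have $d+we\in\operatorname{int}\mathcal K(x)$, so $y(s,w)\le_1x$ when $s$ is small enough. Consequently, for small $s>0$, the number
$$w(s)=\min\{w\in[0,1]:y(s,w)\le_1x\}$$
is well defined and positive, and $w(s)\to0$ as $s\to0$. By minimality, $y(s,w(s))\in E_x$.

Choose $s_j$ strictly decreasing to $0$ such that $w_j=w(s_j)$ is strictly decreasing, and set $a_j=y(s_j,w_j)$. Then
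$$a_{j+1}-a_j=(s_j-s_{j+1})(d+w_je)+s_{j+1}(w_j-w_{j+1})e.$$
The first term lies in $\mathcal K(a_j)$, and the second lies in its interior for large $j$. Hence $a_j\ll_1a_{j+1}$ for large $j$, a contradiction.

*The ray condition for $i=2$.* Suppose that $a\le_1b$ and $a\not\le_2b$. After moving $b$ slightly, we have $d=b-a\in\operatorname{int}\mathcal K(a)\setminus\mathcal K(b)$. Let $x$ be the first point of the segment from $a$ to $b$ at which $d\notin\operatorname{int}\mathcal K(x)$. Take $a_j=x-s_jd$ on that segment, with $s_j$ strictly decreasing to $0$. Then $a_j\ll_2a_{j+1}$. Also $a_j\in E_x$, because $x-a_j\notin\operatorname{int}\mathcal K(x)$. This is again a contradiction. □

In particular, a fixed cone cannot be modified only on a bounded region without losing stability.

**Corollary 3.3.** *Let $\Omega=Y$ and let $\mathcal K$ be equal to a cone $C$ outside a bounded set. If $\mathcal K$ is $i$-stable for some $i$, then $\mathcal K\equiv C$.*

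**Proof.** Let $i=1$ and $d\ne0$. For large $t$, condition $(R_1)$ gives
$$d\in C=\mathcal K(y+td)\ \Rightarrow\ d\in\mathcal K(y)\ \Rightarrow\ d\in\mathcal K(y-td)=C.$$
For $i=2$, change the sign of $t$. □

## 4. Sufficient conditions for stability

For nondominated elements of bicriteria problems, Theorem 3.2 has an exact converse.

**Theorem 4.1.** *Let $\dim Y=2$ and let $\mathcal K$ have pointed values. Then $\mathcal K$ is 1-stable if and only if it is graphically continuous, is convex-valued and satisfies $(R_1)$.*

**Proof.** By Theorem 3.2 and Lemma 2.4(i), it remains to deduce the lower inclusion from the three conditions. Let $A_n\to A$ and $x\in\operatorname{Min}A$. Choose coordinates in which $x=0$ and $\mathcal K(0)=\{d:|d_2|\le d_1\}$.

By graphical continuity, there is a closed ball $U\subset\Omega$ about $0$ on which
$$\mathcal K(y)=\{t(1,v):t\ge0,\ v\in I(y)\},$$
where $I(y)$ is a compact interval containing $0$. Moreover, for each $m>1$ we have $I(y)\subset(-m,m)$ when $y$ is near $0$.

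For $a_1<0$, put $w(a)=a_2/a_1$. We claim that
$$u\in U,\quad u\not\le_10,\quad u\ll_1z,\quad z_1<0\quad\Longrightarrow\quad|w(u)|<|w(z)|. \tag{2}$$
Indeed, let $v\in I(u)$ be the slope of $z-u$. Since $-u=(z-u)+(-z)$, the number $w(u)$ is a convex combination of $v$ and $w(z)$ with positive weights. Also $w(u)\notin I(u)$. If $w(u)>\max I(u)$, then $w(z)>w(u)>0$. If $w(u)<\min I(u)$, then $w(z)<w(u)<0$. This proves (2).

Set $g_m(a)=ma_1+|a_2|$. The inequality $g_1(a)\le0$ means $a\le_20$. Hence $(R_1)$ gives $g_1>0$ on $A\setminus\{0\}$.

Take an arbitrarily small $\delta$ as in Lemma 2.4(ii), with $B(0,\delta)\subset U$. By compactness, there is $m>1$ such that $g_m>0$ on $A\setminus B(0,\delta)$, and hence on $A_n\setminus B(0,\delta)$ for large $n$. We show that $\operatorname{WMin}A_n$ meets $B(0,\delta)$ for all large $n$.

*Case 1: $g_m\ge0$ on $A$.* Let $m'=(1+m)/2$. Then $g_{m'}=(g_1+g_m)/2$ has $0$ as its only minimizer on $A$, so minimizers $z_n$ of $g_{m'}$ on $A_n$ tend to $0$. Suppose that $u_n\ll_1z_n$ with $u_n\in A_n$ along a subsequence. Then $u_n\to0$ by Lemma 2.4(ii), and eventually $I(u_n)\subset(-m',m')$. It follows that
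$$g_{m'}(u_n)\le g_{m'}(z_n)+g_{m'}(u_n-z_n)<g_{m'}(z_n),$$
a contradiction.

*Case 2: $g_m(b)<0$ for some $b\in A$.* Then $b\in B(0,\delta)$, $b_1<0$ and $|w(b)|<m$. Consider the compact sets
$$C_n=\{a\in A_n\cap U:a_1\le b_1/2\}.$$
For large $n$ they contain points tending to $b$. By Lemma 2.4(ii), they eventually contain no point $a$ with $a\le_10$.

Let $z_n$ minimize $|w|$ on $C_n$. For large $n$ we have $|w(z_n)|<m$, so $g_m(z_n)<0$ and $z_n\in B(0,\delta)$. If $u\in A_n$ and $u\ll_1z_n$, then $u\in U$ by the choice of $\delta$. The first coordinate of $u$ is then smaller than that of $z_n$, so $u\in C_n$. Now (2) contradicts the choice of $z_n$.

Since $\delta$ is arbitrarily small, $0\in\operatorname{Li}\operatorname{WMin}A_n$. □

**Example 4.2.** Pointedness cannot be dropped. The map $\mathcal K(y)=\{d\in\mathbb R^2:d_2\ge y_1d_1\}$ is graphically continuous, is convex-valued and satisfies $(R_1)$. Here $E_0=\{a:a_2\ge a_1^2\}$. The points $a_j=((-1/2)^j,4^{-j})$ lie in $E_0$ and satisfy $a_j\ll_1a_{j+1}$. By Lemma 3.1, $\mathcal K$ is not 1-stable.

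In higher dimension we use the fact that transitivity is needed only at small scales.

**Lemma 4.3.** *Let $\mathcal K$ be graphically continuous. If each point of $\Omega$ has a neighbourhood on which $\le_i$ is transitive, then $\mathcal K$ is $i$-stable.*

**Proof.** The upper inclusion is Lemma 2.4(i). Let $A_n\to A$ and $x\in\operatorname{Min}A$, and let $U$ be an arbitrarily small open ball about $x$ on which $\le$ is transitive. Take $x_n\in A_n$ tending to $x$, and put $P_n=\{u\in A_n:u\le x_n\}$.

Apply Lemma 2.4(ii) twice. For large $n$, we get that $P_n\subset U$, and that every $u\in A_n$ satisfying $u\le v$ for some $v\in P_n$ lies in $U$. By transitivity, such a point $u$ belongs to $P_n$.

The relation $\le$ is a closed preorder on the nonempty compact set $P_n$. By the finite intersection property and Zorn's lemma, there is $z\in P_n$ such that $u\in P_n$ and $u\le z$ imply $z\le u$.

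Suppose that $u\ll z$ for some $u\in A_n$. Then $u\in P_n$, so $z\le u$. If $i=1$, we have $z\le u\le z'$ for all $z'$ near $z$, whence $\mathcal K(z)=Y$. If $i=2$, we have $u'\le z\le u$ for all $u'$ near $u$, whence $\mathcal K(u)=Y$. Both conclusions contradict Assumption A1. Thus $z\in U\cap\operatorname{WMin}A_n$. □

Recall that $Y$ is uniformly convex if, for each $\theta>0$, there is $\kappa>0$ such that $\|p+q\|\le2-\kappa$ for all unit vectors $p,q$ with $\|p-q\|\ge\theta$. For cones that inherit this rotundity, a strict ray condition implies stability.

**Theorem 4.4.** *Let $Y$ be uniformly convex and let*
$$\mathcal K(y)=\{d:\psi(y,d)\le0\},\qquad\psi(y,d)=\|d\|+\sigma(y,d),$$
*where, for each $y$, $\sigma(y,\cdot)$ is sublinear and $\psi(y,\cdot)$ takes a negative value. Suppose that each point of $\Omega$ has a neighbourhood $U$, with constants $L,c>0$, such that:*

*(a) $\sigma$ is $L$-Lipschitz on $U\times\mathbb B$;*

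*(b) $\psi(b-tq,q)\le-ct$ whenever $q\in\mathcal K(b)$, $\|q\|=1$, $t>0$ and $b,\,b-tq\in U$.*

*Then $\mathcal K$ is 1-stable. If (b) holds with $b+tq$ in place of $b-tq$, then $\mathcal K$ is 2-stable.*

**Proof.** The function $\psi$ is continuous and $\operatorname{int}\mathcal K(y)=\{\psi(y,\cdot)<0\}$. Hence $\mathcal K$ satisfies Assumption A1 and is graphically continuous. We verify the hypothesis of Lemma 4.3 for $\le_1$. The statement for $\le_2$ follows by applying the same verification to $-\mathcal K$.

Fix $y_0$ and the corresponding $U,L,c$. Let $\kappa$ correspond to $\theta=c/L$, and choose $r>0$ with $B(y_0,3r)\subset U$ and $2rL\le\kappa$. Let $a\le_1b\le_1z$ in $B(y_0,r)$, with $a\ne b\ne z$. Write $b=a+sp$ and $z=b+tq$, where $p\in\mathcal K(a)$ and $q\in\mathcal K(b)$ are unit vectors and $0<s,t<2r$.

If $\|p-q\|\le\theta$, then
$$\psi(a,q)\le\psi(b-sq,q)+Ls\|p-q\|\le-cs+cs=0.$$
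Hence $z-a=sp+tq\in\mathcal K(a)$.

If $\|p-q\|>\theta$, then $\|sp+tq\|\le s+t-\kappa\min\{s,t\}$. Since $\psi(a,q)\le\psi(b,q)+Ls\le Ls$, we obtain
$$\psi(a,z-a)\le s\psi(a,p)+t\psi(a,q)-\kappa\min\{s,t\}\le Lst-\kappa\min\{s,t\}\le0.$$
In both cases $a\le_1z$. □

Ordering maps with Bishop–Phelps values are a standard model in this theory [2,14]. For them, our necessary and sufficient conditions differ only in the strictness of one inequality.

**Corollary 4.5.** *Let $Y=\mathbb R^m$ with the Euclidean norm, let $F\in C^1(\Omega,\mathbb R^m)$ satisfy $\|F(y)\|>1$ for all $y$, and let $\mathcal K(y)=\{d:\|d\|\le\langle F(y),d\rangle\}$. Put $Q(y,d)=\langle F'(y)d,d\rangle$.*

*(i) If $\mathcal K$ is 1-stable, then $Q(y,d)\le0$ for all $y\in\Omega$ and $d\in\operatorname{bd}\mathcal K(y)$.*

*(ii) If $Q(y,d)<0$ for all $y\in\Omega$ and $0\ne d\in\operatorname{bd}\mathcal K(y)$, then $\mathcal K$ is 1-stable.*

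*The same statements hold for 2-stability with the inequalities on $Q$ reversed.*

**Proof.** (i) By $(R_1)$, we have $\langle F(y-td),d\rangle\ge\|d\|=\langle F(y),d\rangle$ for small $t>0$. Now differentiate at $t=0$.

(ii) We apply Theorem 4.4 with $\sigma(y,d)=-\langle F(y),d\rangle$. Only (b) needs a proof. Fix $y_0$. By compactness, there are $c,\delta>0$ and a ball $U$ about $y_0$ such that $Q(y,q)\le-c$ whenever $y\in U$, $\|q\|=1$ and $|\psi(y_0,q)|\le\delta$. Shrink $U$ so that $\|F(y)-F(y_0)\|\le\delta/2$ on $U$ and $c\operatorname{diam}U\le\delta/2$.

Let $b,q,t$ be as in (b), so that $\psi(y_0,q)\le\delta/2$. If $\psi(y_0,q)\ge-\delta$, then
$$\psi(b-tq,q)=\psi(b,q)+\int_0^tQ(b-sq,q)\,ds\le-ct.$$
Otherwise $\psi(b-tq,q)\le-\delta/2\le-ct$. For 2-stability, change the sign of $t$ in both parts. □

## 5. The closure of the class of stable ordering maps

We now show that the ray condition is the only obstruction to stability that survives small changes of the cones. The given map need not be Lipschitz, and its values need not be rotund.

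**Assumption A2.** The set $\Omega$ is bounded, $\mathcal K$ is convex-valued and uniformly continuous with respect to $\Delta$, and there are $e\in Y$ and $\ell\in Y^*$ such that
$$e+\mathbb B\subset\mathcal K(y)\subset\{d:\|d\|\le\ell(d)\}\qquad\text{for all }y\in\Omega.$$

**Theorem 5.1.** *Let $Y$ be uniformly convex, let $\mathcal K$ satisfy Assumption A2, and let $i\in\{1,2\}$. The following statements are equivalent:*

*(i) $\mathcal K$ satisfies $(R_i)$.*

*(ii) There are $i$-stable maps $\mathcal K_n$ on $\Omega$ with $\sup_{y\in\Omega}\Delta(\mathcal K_n(y),\mathcal K(y))\to0$.*

*(iii) There are $i$-stable maps $\mathcal K_n$ on $\Omega$ with $\Delta(\mathcal K_n(y),\mathcal K(y))\to0$ for each $y\in\Omega$.*

**Proof.** We first take $i=1$. The implication (ii) ⇒ (iii) is trivial.

(iii) ⇒ (i). Let $a\ll_2b$. Then $D(b-a,\mathcal K(b))<0$, so $b-a\in\mathcal K_n(b)$ for large $n$. Theorem 3.2 gives $b-a\in\mathcal K_n(a)$, and in the limit $a\le_1b$. Since $\le_1$ is closed and $\le_2$ is contained in the closure of $\ll_2$, condition $(R_1)$ follows.

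(i) ⇒ (ii). We construct maps close to $\mathcal K$ that satisfy the hypotheses of Theorem 4.4.

*Step 1: enlarging the domain.* Fix $y_0\in\Omega$. For $\theta\in(0,1)$, the map $y\mapsto\mathcal K(y_0+\theta(y-y_0))$ satisfies Assumption A2 and $(R_1)$ on $\widetilde\Omega=y_0+\theta^{-1}(\Omega-y_0)$. As $\theta\to1$, it tends to $\mathcal K$ uniformly on $\Omega$. By convexity, $\widetilde\Omega$ contains $\Omega+r_0\mathbb B$ for some $r_0>0$. We may therefore assume that $\mathcal K$ itself is defined, and satisfies the hypotheses, on such a set $\widetilde\Omega$.

Let $\phi$ be as in Lemma 2.1. For a unit vector $d$, the vector $d+\phi(a,d)e$ belongs to $\mathcal K(a)$ and has norm at most $1+\|e\|$. Since $\phi(b,\cdot)\le\operatorname{dist}(\cdot,\mathcal K(b))$, it follows that
$$\phi(b,d)-\phi(a,d)\le(1+\|e\|)\,\Delta(\mathcal K(a),\mathcal K(b)).$$
Thus there is a nondecreasing function $\omega$, with $\omega(r)\to0$ as $r\to0$, such that
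$$|\phi(a,d)-\phi(b,d)|\le\omega(\|a-b\|)\|d\|\qquad(a,b\in\widetilde\Omega).$$

*Step 2: the construction.* For $y\in\Omega$, put $\tau(y)=1+\ell(y)-\inf_\Omega\ell$, and let $T=\sup_\Omega\tau$. Take $\beta\in(0,1)$ so small that $\beta\|e\|T<r_0$ and
$$\varepsilon:=\omega(\beta\|e\|T)+2\beta\le\frac1{2\|e\|}.$$
Next, take $\lambda$ so large that
$$\omega(2/\lambda)\le\beta,\qquad\beta\|e\|T+2/\lambda\le r_0. \tag{3}$$
Set $\eta=\beta/T$ and define
$$\rho(y)=\beta\|e\|\tau(y),\qquad r(y,z)=\max\{0,\|z-y\|-\rho(y)\},$$
$$\chi(y,d)=\sup_{z\in\widetilde\Omega}\{\phi(z,d)-\lambda\,r(y,z)\,\ell(d)\},$$
$$\mathcal K'(y)=\{d:\chi(y,d)+\eta\tau(y)\|d\|\le0\}.$$

The functions under the supremum are sublinear in $d$. They are also uniformly bounded and equi-Lipschitz on $\Omega\times\mathbb B$. Hence $\sigma=\chi/(\eta\tau)$ is sublinear in $d$ and Lipschitz on $\Omega\times\mathbb B$, and $\mathcal K'(y)=\{d:\|d\|+\sigma(y,d)\le0\}$.

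*Step 3: $\mathcal K'$ is close to $\mathcal K$.* The choice $z=y$ gives $\chi\ge\phi$, so $\mathcal K'(y)\subset\mathcal K(y)$. Let $d\in\mathcal K(y)$ be a unit vector, so that $\ell(d)\ge1$. If $r(y,z)>2/\lambda$, the corresponding term of the supremum is at most $-1\le\phi(y,d)$. Otherwise it is at most $\phi(y,d)+\omega(\rho(y))+\omega(2/\lambda)$. Therefore
$$\chi(y,d)+\eta\tau(y)\|d\|\le\phi(y,d)+\varepsilon\|d\|\qquad(d\in\mathcal K(y)). \tag{4}$$
The right-hand side is negative for $d=e$, as Theorem 4.4 requires.

Since $\varepsilon\|e\|\le1/2$, inequality (4) also gives
$$(\mathcal K(y)\cap2\mathbb B)+4\varepsilon e\subset\mathcal K'(y).$$
For $d\in\mathbb B$ we have $D(d,\mathcal K(y))=D(d,\mathcal K(y)\cap2\mathbb B)$, because $0\in\operatorname{bd}\mathcal K(y)$. It follows that
$$\Delta(\mathcal K'(y),\mathcal K(y))\le4\varepsilon\|e\|\qquad(y\in\Omega),$$
and this bound tends to $0$ with $\beta$.

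*Step 4: the strict ray condition.* Let $q\in\mathcal K'(b)$ be a unit vector, and let $a=b-tq\in\Omega$ with $t>0$. Since $\ell(q)\ge1$, we have $\tau(a)\le\tau(b)-t$. We claim that, for every $z\in\widetilde\Omega$,
$$\phi(z,q)\le\gamma,\qquad\text{where }\ r=r(a,z)\ \text{ and }\ \gamma=\lambda r\,\ell(q)-\eta\tau(b). \tag{5}$$
Observe that $\gamma\ge-\beta$.

Suppose first that $\gamma\le\beta$. Then $\lambda r\le2$. By (3), the point $z'=z+t(q+\gamma e)$ satisfies
$$\|z'-b\|\le\|z-a\|+t\beta\|e\|\le\rho(a)+r+t\beta\|e\|\le\rho(b)+r\le r_0.$$
Thus $z'\in\widetilde\Omega$ and $r(b,z')\le r$. As $q\in\mathcal K'(b)$, we get
$$\phi(z',q)\le\chi(b,q)+\lambda r\,\ell(q)\le\gamma.$$
This means that $q+\gamma e\in\mathcal K(z')$. Condition $(R_1)$ yields $q+\gamma e\in\mathcal K(z)$, which is (5).

Suppose now that $\gamma>\beta$. The first case covers the closed ball of radius $\rho(a)$ about $a$, and shows that $\phi(\cdot,q)\le0$ there. Hence $\phi(z,q)\le\omega(r)$. If $r\le2/\lambda$, this gives $\phi(z,q)\le\beta<\gamma$. If $r>2/\lambda$, then $\gamma\ge2-\beta\ge1\ge\phi(z,q)$. The claim is proved.

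By (5), $\chi(a,q)\le-\eta\tau(b)$. Consequently,
$$\|q\|+\sigma(a,q)\le\frac{\tau(a)-\tau(b)}{\tau(a)}\le-\frac tT.$$
Theorem 4.4 shows that $\mathcal K'$ is 1-stable.

For $i=2$, the proof of (iii) ⇒ (i) is the same with the two relations interchanged. For (i) ⇒ (ii), apply the construction to $-\mathcal K$. The negative of the resulting map satisfies the second version of Theorem 4.4. □

In finite dimension, the uniform hypotheses hold automatically near each point.

**Corollary 5.2.** *Let $Y=\mathbb R^m$ with the Euclidean norm. Suppose that $\mathcal K$ has pointed convex values and that $(y,d)\mapsto D(d,\mathcal K(y))$ is continuous. Then $(R_i)$ holds if and only if each point of $\Omega$ is the centre of a ball on which $\mathcal K$ is a uniform limit of $i$-stable maps.*

**Proof.** Given $y_0$, choose $e$ with $D(e,\mathcal K(y_0))<-1$, and choose $\ell$ greater than $1$ on the unit vectors of $\mathcal K(y_0)$. By continuity and compactness, Assumption A2 holds on all small balls about $y_0$. By subdividing segments, $(R_i)$ holds on $\Omega$ if and only if it holds near each point. Now apply Theorem 5.1. □

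## 6. Stability when the two relations coincide

At the opposite extreme from Theorem 4.4, both ray conditions hold and neither is strict. In this case a further obstruction appears: the supporting hyperplanes of the cones may rotate about a boundary ray.

**Theorem 6.1.** *Suppose that $\le_1$ and $\le_2$ coincide, and let $i\in\{1,2\}$. Then $\mathcal K$ is $i$-stable if and only if it is graphically continuous and this relation is transitive.*

**Proof.** Sufficiency follows from Lemma 4.3. Let $\mathcal K$ be $i$-stable. By Theorem 3.2, it is graphically continuous and convex-valued. Both $\ll_1$ and $\ll_2$ equal the interior of the common relation $\le$. Thus, whenever $t\in\mathbb R$ and $y,\,y+td\in\Omega$,
$$d\in\mathcal K(y)\iff d\in\mathcal K(y+td),\quad\text{and likewise for the interiors.} \tag{6}$$

*Step 1: a Lipschitz estimate.* Fix $y_0\in\Omega$. There are $e\in Y$ and $r>0$ such that $e+\mathbb B\subset\mathcal K(y)$ for $y\in B(y_0,3r)\subset\Omega$. Define $\phi$ as in Lemma 2.1, and put
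$$\mu=\frac r{1+\|e\|},\qquad U=B\Big(y_0,\frac{\mu}{2\|e\|}\Big).$$
Let $y,\,y+h\in U$, and let $k\in\mathcal K(y)$ with $\|k\|\le r$. The vectors $u_\pm=\|h\|e\pm h$ have norm at most $r$, and they belong to $\mathcal K(z)$ for all $z\in B(y_0,3r)$. Using (6) and convexity, we obtain successively
$$2k+u_+\in\mathcal K(y-k),\qquad 2k+u_++u_-\in\mathcal K(y+k+u_+),\qquad k+\|h\|e\in\mathcal K(y+h).$$
Take $k=\mu(d+\phi(y,d)e)$ with $\|d\|=1$. By symmetry and homogeneity, it follows that
$$|\phi(y+h,d)-\phi(y,d)|\le\mu^{-1}\|h\|\,\|d\|\qquad(d\in Y). \tag{7}$$

*Step 2: absence of rotation.* Let $V$ be a finite-dimensional subspace that contains $e$ and meets $U$. By (7), the restriction of $\phi$ to $(U\cap V)\times V$ is locally Lipschitz. At a point $(x,d)$ where it is differentiable, let $\alpha,\beta\in V^*$ be its partial derivatives in the first and second variables. Differentiability, $\alpha$ and $\beta$ are unchanged when $d$ is replaced by $d+te$. Moreover,
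$$\beta(e)=-1,\qquad\beta(d)=\phi(x,d),\qquad\beta\le\phi(x,\cdot)\ \text{ on }V.$$

Let $N_x$ be the Borel set of those $d$ for which $\phi$ is differentiable at $(x,d)$ and $\alpha,\beta$ are linearly independent. We claim that $N_x$ has Lebesgue measure zero for every $x\in U\cap V$.

Suppose not, and let $N$ consist of the points of $N_x$ at which $N_x$ has density one. By the Lebesgue density theorem [15], $N_x\setminus N$ is null. The set $N$ is invariant under translations along $e$. It is therefore mapped into itself by $\pi(d)=d+\phi(x,d)e$, and $\phi(x,\pi(d))=0$.

Take $d\in N$ with $\phi(x,d)=0$, and $s>0$ with $a=x-sd\in U$. At $(x,d)$ we have $\beta(d)=0$, and (6) gives $\alpha(d)=0$. Put $\gamma=s\alpha+\beta$. The function $\gamma\circ\pi$ vanishes at $d$, and its derivative there is
$$s\alpha+(1+\gamma(e))\beta\ne0.$$
Hence it is positive on a set of density $1/2$ at $d$, and this set meets $N$. Applying $\pi$, we find $d'\in N$ with $\phi(x,d')=0$ and $\gamma(d')>0$. For all small $\varepsilon>0$,
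$$\phi(x-s\varepsilon d',\,d-\varepsilon d')=-\varepsilon\gamma(d')+o(\varepsilon)<0.$$
This says that $a\ll x-s\varepsilon d'$.

We can now repeat the argument with $(d',s\varepsilon)$ in place of $(d,s)$. Choosing $\varepsilon$ small enough each time, we obtain $a_j=x-s_jd_j\to x$ with $a_j\ll a_{j+1}$ and $\phi(x,d_j)=0$. Since $a_j+te\not\le x$ for small $t>0$, we have $a_j\in E_x$. This contradicts Lemma 3.1(ii), and the claim follows.

*Step 3: transitivity on $U$.* Let $a\le b\ll c$ in $U$, and choose $V$ containing $a,b,c,e$. By Step 2 and the theorems of Rademacher and Fubini [15], $\alpha=-\alpha(e)\beta$ almost everywhere. Therefore the Lipschitz function $\Phi(u,y)=\phi(y,y-u)$ on $(U\cap V)^2$ satisfies
$$\partial_y\Phi=\alpha+\beta=(1-\alpha(e))\beta$$
almost everywhere. Here $|\alpha(e)|\le1$, by (7) and the choice of $U$. At these points it follows that $\partial_y\Phi(v)\le0$ for all $v\in\mathcal K(y)\cap V$.

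By (6) and graphical continuity, $v=c-b$ belongs to $\mathcal K(y)$ for all $y$ near the segment $[b,c]$. By Fubini's theorem, $t\mapsto\Phi(a',b'+tv)$ is nonincreasing on $[0,1]$ for almost all $(a',b')$ near $(a,b)$. Continuity gives $\Phi(a,c)\le\Phi(a,b)\le0$, that is, $a\le c$.

If only $b\le c$ is assumed, apply this to $c+\varepsilon e$ and let $\varepsilon\downarrow0$.

*Step 4: transitivity on $\Omega$.* We first show that
$$a\le z,\quad\xi\in\mathcal K(a)^*,\quad\xi(z-a)=0\quad\Longrightarrow\quad\xi\in\mathcal K(z)^*. \tag{8}$$
Suppose that $a$ and $z$ lie in an open ball on which $\le$ is transitive. For $v\in\mathcal K(z)$ and small $t>0$, we have $a\le z+tv$, so $\xi(v)\ge0$. The general case follows by subdividing $[a,z]$ and using (6).

Now suppose that $a\le b\le c$ and $a\not\le c$. After moving $a$ slightly, we may assume that $a\ll b$. The segment $[b,c]$ meets $a+\operatorname{bd}\mathcal K(a)$ at a point $z$. Take $\xi\in\mathcal K(a)^*\setminus\{0\}$ with $\xi(z-a)=0$. Then $\xi(b-a)>0$, so $\xi(z-b)<0$. However, $z-b\in\mathcal K(z)$ by (6), which contradicts (8). □

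**Corollary 6.2.** *An ordering map defined on the whole space $Y$ is both 1-stable and 2-stable if and only if it is a constant convex cone.*

**Proof.** A constant convex cone is stable by Lemma 4.3. Conversely, by Theorems 3.2 and 6.1, the two relations coincide and are transitive, and the cones are convex.

Let $a\le b$. If $v\in\mathcal K(b)$, then $a\le b+tv$ for all $t>0$, so $v+(b-a)/t\in\mathcal K(a)$. If $v\in\mathcal K(a)$, then $a-tv\le b$, so $v+(b-a)/t\in\mathcal K(b)$. Letting $t\to\infty$ gives $\mathcal K(a)=\mathcal K(b)$.

Given $a$, choose $b$ with $a\ll b$. Then $a'\ll b$ for all $a'$ near $a$. Thus $\mathcal K$ is locally constant, and hence constant. □

**Example 6.3.** Let $\Omega=\{y\in\mathbb R^3:|y_3|<1\}$. For $0\le\varepsilon<1/2$, let $\mathcal K_\varepsilon$ be the Bishop–Phelps map of Corollary 4.5 associated with
$$F_\varepsilon(y)=(-y_2,y_1,2)-\varepsilon y.$$
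A direct computation gives
$$(2,0,0)\ll_1(0,2,0)\ll_1(-2,0,0)\ll_1(0,-2,0)\ll_1(2,0,0),$$
whereas $(2,0,0)\not\le_1(-2,0,0)$. So $\le_1$ has cycles and is not transitive.

For $\varepsilon>0$ we have $Q(y,d)=-\varepsilon\|d\|^2$. By Corollary 4.5, $\mathcal K_\varepsilon$ is 1-stable and is not 2-stable. Hence the classical theorem can hold for a relation with cycles.

For $\varepsilon=0$ the two relations coincide, because $\langle F_0(b)-F_0(a),b-a\rangle=0$. By Theorem 6.1, $\mathcal K_0$ is not stable, although it is smooth, has pointed convex values and satisfies both ray conditions. Thus Theorem 4.1 does not extend to dimension three.

By Lemma 4.3, there is a point near which the relation of $\mathcal K_0$ is not transitive. By Theorem 6.1, $\mathcal K_0$ is unstable on every ball about that point, including those on which Assumption A2 holds. The approximation in Theorem 5.1 therefore cannot be omitted.

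## 7. Conclusions

Continuity of the ordering map gives the upper part of the Painlevé–Kuratowski convergence. The lower part, when required on all compact sets, also forces convex cones and a ray condition. These conditions characterize stability of nondominated elements for pointed cones in the plane. In uniformly convex spaces and under Assumption A2, they characterize the limits of stable maps for either solution concept.

We have not obtained a criterion that decides the stability of every individual map in dimension three or more. Example 6.3 shows that such a criterion cannot be preserved under uniform limits. It also remains open whether uniform convexity and the two bounding cones can be removed from Theorem 5.1.
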